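\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\qed}{~$\Box$\medskip}

\title{A Three-State Proof that Non-Emitting Markov Models\\ Are Not Markovian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Ristad and Thomas that
non-emitting Markov models are strictly more powerful than Markov models
of all orders. The proof exhibits two paths through a second order model
and computes no conditional probabilities. The model emits from only
three states, which is the fewest possible.
\end{abstract}

\section{Introduction}

A Markov model predicts each symbol from a bounded number of preceding
symbols. Interpolation \cite{jm80} and backoff \cite{katz87} improve its
estimates but do not lift that bound. Ristad and Thomas \cite{rt97,rt98}
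allowed the model to shorten its state without emitting a symbol, and
proved that this change strictly enlarges the class of Markov
distributions. Their proof, the only one we know of, stores the first
symbol of a string in the state order and recovers it arbitrarily far
away. Here we prove their theorem without storing or recovering any
symbol. We use only the fact that a Markov model which can end a long run
of 1s cannot also sustain that run forever.

That fact is the textbook geometric law of state durations in a Markov
chain \cite{rabiner89}. The use of a hidden state that is never left to
break this law is the idea of the mover--stayer model of Blumen, Kogan,
and McCarthy \cite{bkm55}. Our contribution is to realize it in three
states of a non-emitting model, where it can be checked by inspection.

Four sections follow. Section~\ref{markov-section} defines the basic
Markov model. Section~\ref{model-section} defines the non-emitting model
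and contains the entire proof. Section~\ref{analysis-section}, which the
proof does not need, compares it with the original and shows that our
example is minimal. Section~\ref{conclude-section} concludes.

Throughout, $A$ is a finite alphabet containing the symbols 0 and 1. (On
a one-symbol alphabet there is only one distribution.) We write
$x^T=x_1\cdots x_T$ for a string of length $T$, $1^T$ for a run of $T$
ones, $\epsilon$ for the empty string, and $A^{\le n}$ for the strings of
length at most $n$. Deleting the first symbol of a nonempty string $s$
leaves $s^-$.

\section{Markov Models}\label{markov-section}

A basic Markov model $\phi=\langle A,n,\delta\rangle$ of order $n\ge0$
has a distribution $\delta(\cdot|s)$ on $A$ for each state
$s\in A^{\le n}$. It assigns the probability
\begin{equation}\label{basic}
  p_m(x^T|\phi)=\prod_{t=1}^T\delta(x_t|s_t),
\end{equation}
where $s_t$ consists of the last $\min(n,t-1)$ symbols of $x^{t-1}$. The
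states shorter than $n$ serve only to start the string, and by the chain
rule they allow any distribution on its first $n$ symbols. Let
${\cal P}_m$ be the class of distributions of the form (\ref{basic}), over
all orders $n$. Interpolated and backoff models predict from a bounded
suffix of the history, so their distributions belong to ${\cal P}_m$.

\section{Non-Emitting Models}\label{model-section}

A hierarchical non-emitting model $\phi=\langle A,n,\delta,\lambda\rangle$
\cite{rt98} also has a probability $\lambda(s)$ for each state, with
$\lambda(\epsilon)=1$ and with $\lambda(s)=0$ whenever $|s|>n$. The model
starts in the state $\epsilon$. From the state $s$,
\begin{itemize}
\item with probability $\lambda(s)\delta(y|s)$, it emits $y$ and moves to
$sy$;
\item with probability $1-\lambda(s)$, it emits nothing and drops to
$s^-$.
\end{itemize}
Then $p_\epsilon(x^T|\phi)$ is the probability that the output begins
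with $x^T$. This is the process described by equation (6) of \cite{rt98}.
Let ${\cal P}_\epsilon$ be the class of these distributions.

Lemma~\ref{separate-lemma} says that a single second order model differs
from every basic model, of every order.

\begin{lemma}\label{separate-lemma}
There is a second order hierarchical non-emitting model $\phi$ such that
\[
 \forall\phi'\ \exists x\in\{0,1\}^*\
 [\,p_\epsilon(x|\phi)\ne p_m(x|\phi')\,].
\]
\end{lemma}

\proof
We make the state $11$ a trap that the model may enter at once or avoid
for as long as it likes. Let $\lambda(1)=1/2$ and $\lambda(11)=1$, and let
$\lambda$ vanish on all other nonempty states. The state $\epsilon$ emits
0 or 1 with equal probability, and the states $1$ and $11$ emit only 1.

With probability $\frac12\cdot\frac12$, the model emits 1 from $\epsilon$
and then emits 1 from the state $1$. It is now in the state $11$, where it
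emits 1, drops from $111$ back to $11$, and repeats this forever. So
\begin{equation}\label{stay}
  p_\epsilon(1^T|\phi)\ge 1/4\qquad\mbox{for all } T.
\end{equation}
The model may instead emit 1 and drop back to $\epsilon$, do so $n$ times,
and then emit 0. So
\begin{equation}\label{leave}
  p_\epsilon(1^n0|\phi)>0\qquad\mbox{for all } n.
\end{equation}
If a basic model $\phi'=\langle A,n,\delta'\rangle$ agrees with $\phi$ on
$1^n0$, then $\delta'(0|1^n)>0$ by (\ref{leave}). Hence
$p_m(1^T|\phi')\le\delta'(1|1^n)^{T-n}\to0$ as $T\to\infty$, and by
(\ref{stay}) the two models disagree on $1^T$ for large $T$.
\qed

The inclusion is proved as in \cite{rt98}, by switching off the optional
drops.

\begin{lemma}\label{include-lemma}
For every basic model $\phi$ there is a hierarchical non-emitting model
$\phi'$ of the same order such that
$\forall x\in A^*\ [\,p_\epsilon(x|\phi')=p_m(x|\phi)\,]$.
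\end{lemma}

\proof
Keep $\delta$ and set $\lambda=1$ on $A^{\le n}$. The model then drops a
symbol only when its state reaches length $n+1$. It therefore emits $x_t$
from the state $s_t$, as in (\ref{basic}).
\qed

\begin{theorem}[Ristad and Thomas]
${\cal P}_m\subsetneq{\cal P}_\epsilon$.
\end{theorem}

\proof
Lemma~\ref{include-lemma} gives the inclusion, and
lemma~\ref{separate-lemma} makes it strict.
\qed

In particular, non-emitting models are strictly more powerful than
interpolated and backoff models. Ristad and Thomas also define a general
non-emitting model, which may drop to any suffix of its state before each
emission. Merging consecutive drops turns a hierarchical model into a
general one, so the theorem holds for that class as well.

\section{Analysis}\label{analysis-section}

\subsection{Comparison}

The original proof \cite[lemma 4.1]{rt98} sets $\lambda(0)=\lambda(11)=1$
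and $\lambda(1)=0$, and implicitly $\lambda(01)=1$. It follows two
families of histories, $01\cdots1$ and $11\cdots1$, and identifies the
emitting state at every step of each. These states are $\epsilon$, $0$,
$01$, and $11$. It then chooses the zeroth and second order emission
probabilities so that the two histories predict differently, and compares
these predictions with those made from a truncated history.

We keep the self-sustaining state $11$ from that proof, but the second
family of histories is gone, along with the two emitting states that
carried it. So is the need to know which state follows a given history.
Each of (\ref{stay}) and (\ref{leave}) is a lower bound, and one path
proves a lower bound whatever the other paths do.

\subsection{Minimality}

Say that a model \emph{emits from} $s$ if, with positive probability, it
emits some symbol while in the state $s$. Our example emits from
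$\epsilon$, $1$, and $11$. The next lemma slightly extends the observation
in \cite{rt98} that first order non-emitting models are Markovian.

\begin{lemma}
A hierarchical non-emitting model whose distribution is not in
${\cal P}_m$ emits from states of each of the lengths 0, 1, and 2.
\end{lemma}

\proof
The state length starts at 0 and rises only by emission, one step at a
time. So if the conclusion fails, the model emits from no state longer
than 1. After emitting $y$, it is then either in the state $y$ or in a
state $xy$ from which it must drop to $y$. The next symbol is $z$ with
probability $\lambda(y)\delta(z|y)+(1-\lambda(y))\delta(z|\epsilon)$,
whatever the earlier history. This is a first order Markov model.
\qed

Thus our example has the least possible order, alphabet size, and number
of emitting states.

\subsection{Positivity}

On the binary alphabet, our example gives every string $x^T$ probability
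at least $4^{-T}$, because it can return to $\epsilon$ after each symbol.
Its emission probabilities may be made positive too. Let the states $1$
and $11$ emit 0 with probability $\eta$, where $0<\eta<1/2$. The first
path now gives $p_\epsilon(1^T|\phi)\ge\frac14(1-\eta)^{T-1}$ for
$T\ge1$. Every emission is a 0 with probability at least $\eta$, and the
second path reaches $\epsilon$, where that probability is larger. Hence
$p_\epsilon(1^n0|\phi)>\eta\,p_\epsilon(1^n|\phi)$. An equivalent basic
model of order $n$ would have $\delta'(1|1^n)<1-\eta$, so its
probabilities for $1^T$ would again decay too quickly.

\section{Conclusion}\label{conclude-section}

We have shown that the separation of non-emitting models from Markov
models follows from two paths through three emitting states. One path
sustains a run of 1s forever with probability $1/4$. The other ends the
run after any prescribed length. A Markov model has a single parameter,
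$\delta(1|1^n)$, for continuing a long run, and no value of that parameter
accommodates both.

\end{document}
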